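# Lower Bounds for Connectivity Certificates that Tolerate Random Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given a graph whose edges fail independently, and we seek a spanning subgraph with the fewest edges that stays connected with probability at least $1-\epsilon$. Fotakis and Spirakis proposed this problem after showing that redundant assignments to identical capacity channels can be approximated within a constant factor without relaxing $\epsilon$. We prove that its decision version is $\mathcal{NP}^{\#\mathcal P}$-complete for every fixed rational $\epsilon\in(0,1)$, when the failure probabilities are given in binary. When $\epsilon$ is part of the input and must be met exactly, we rule out a polynomial-time $n^{1-\delta}$-approximation for every $\delta>0$, unless $\mathcal{NP}=\mathcal{NP}^{\#\mathcal P}$. This holds on simple $n$-vertex graphs whose edges all fail with probability $1/2$, where the ratio $n/2$ is trivial.

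We also show that the constant factor for channels is lost if each message may use only the channels on a given list. For $m$ unit size messages on identical channels, again with $\epsilon$ met exactly, there is no polynomial-time $m^{1-\delta}$-approximation unless $\mathcal P=\mathcal P^{\#\mathcal P}$.

**Keywords:** Network reliability, fault-tolerance, counting classes, hardness of approximation.

## 1 Introduction

A designer who works with faulty components wants the cheapest system that survives with a prescribed probability. The survival probability of even one candidate is usually hard to compute. It does not follow that good designs are hard to find, since an algorithm can confine itself to candidates that it knows how to evaluate.

For instance, Fotakis and Spirakis [1] study the assignment of messages to faulty parallel channels. The reliability of an assignment is $\#\mathcal P$-hard to compute. Nevertheless, for identical capacities, they meet the fault-tolerance constraint exactly with at most 4 times the optimal congestion. They close by asking for the complexity of problems of this kind, and they single out a class, $\mathcal{NP}^{\#\mathcal P[1,\mathrm{comp}]}$, as a candidate. They also propose the corresponding problem for graphs: keep as few edges as possible while staying connected with probability at least $1-\epsilon$. We call it Minimum Fault-Tolerant Certificate.

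In this work, we determine the complexity of that problem, and we show that guarantees like those of [1] do not extend to it. Our lower bounds apply to algorithms that are promised a feasible instance, so they do not rest on the hardness of testing feasibility.

Our main result is that the decision version is complete for the class of [1]. This holds on simple graphs and for every fixed rational $\epsilon$, with failure probabilities written in binary. The class is known to equal $\mathcal{NP}^{\#\mathcal P}=\mathcal{NP}^{\mathcal{PP}}$ [2, 3]. By Toda's theorem [4], the problem is therefore outside the polynomial hierarchy unless the hierarchy collapses.

The proof has to overcome two obstacles. First, the only constraint on a design is its number of edges, and this must force distant parts of the graph to make consistent choices. Second, the hardness of reliability is proved by interpolation from exact values, whereas the problem offers a single one-sided comparison. We construct a product of reliabilities that reaches a known threshold only if a whole list of guessed values is correct.

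As for approximation, we rule out the ratio $n^{1-\delta}$ for algorithms that meet $\epsilon$ exactly, unless $\mathcal{NP}=\mathcal{NP}^{\#\mathcal P}$. This holds on simple graphs with all failure probabilities equal to $1/2$ and $\epsilon\le 1/n$. The exponent is optimal, since keeping every edge gives the ratio $n/2$. We prove a similar bound for the channel problem of [1] when each message has a list of permitted channels. Neither bound applies to algorithms that may exceed $\epsilon$ by a constant factor.

Network design under a reliability constraint has long been attacked by exact and heuristic methods (e.g. [5]). We know of two earlier lower bounds. For small failure probabilities, the problem contains the minimum size 2-edge-connected spanning subgraph problem, which is $\mathcal{APX}$-hard [6]. Also, evaluating a design is $\#\mathcal P$-hard [7, 8]. In contrast, both the failure probability [9] and the reliability [10] have fully polynomial randomized approximation schemes. For a fixed common failure probability, the reliability is also approximately preserved by a contraction with near-linearly many edges [11]. Known $\mathcal{NP}^{\mathcal{PP}}$-complete problems, such as those in planning [12] and Bayesian inference [13], have inputs that can express Boolean circuits directly.

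Section 2 defines the problem and collects standard facts. Section 3 proves completeness, with one technical lemma deferred to Section 3.1. Section 4 treats approximation under identical failure probabilities, and Section 5 treats channels with lists. Section 6 gives some open problems.

## 2 Notation and Definitions

Let $G(V,E)$ be a multigraph in which each edge $e$ fails independently with rational probability $f_e\in(0,1)$. The *reliability* $\mathsf{Rel}(G)$ is the probability that the surviving edges connect $V$. The *odds* of $e$ are $r_e=f_e/(1-f_e)$. All numbers are written in binary.

### 2.1 Minimum Fault-Tolerant Certificate

**Definition 2.1. (Minimum Fault-Tolerant Certificate)**

INSTANCE: A graph $G(V,E)$ on $n$ vertices, failure probabilities $f_e$, and a rational $\epsilon\in(0,1)$.

FEASIBLE SOLUTION: A set $E'\subseteq E$ with $\mathsf{Rel}(V,E')\ge1-\epsilon$.

OBJECTIVE: Minimize $|E'|$.

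An instance is *feasible* if $\mathsf{Rel}(G)\ge1-\epsilon$. An approximation algorithm may behave arbitrarily on other instances. The decision version asks whether there is a feasible solution with at most $B$ edges.

For example, let $G=K_4$ with all $f_e=0.1$. The best subgraphs with 3, 4, 5 and 6 edges have reliabilities $0.729$, $0.9477$, $0.97686$ and $0.995814$. The optimum is thus 4 for $\epsilon=0.1$ and 6 for $\epsilon=0.01$.

The class $\mathcal{NP}^{\#\mathcal P[1,\mathrm{comp}]}$ allows a nondeterministic polynomial-time computation, followed by one call to a $\#\mathcal P$ function and one comparison. It contains the decision version, because $\mathsf{Rel}(V,E')$ times the product of the denominators of the $f_e$ is a $\#\mathcal P$ function.

### 2.2 The Failure Polynomial

We write

$$P_G(r)=\sum_{F\subseteq E:\ G-F\text{ connected}}\ \prod_{e\in F}r_e,\qquad\text{so that}\qquad \mathsf{Rel}(G)=P_G(r)\prod_{e\in E}(1-f_e).\tag{1}$$

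A scalar argument means that all edges have the same odds. We use the following standard facts (see e.g. [14]).

**(F1)** Gluing two graphs at one vertex multiplies their reliabilities.

**(F2)** Suppose that the inner vertices of a path have degree 2. Replacing the path by one edge, whose odds are the sum of the odds along the path, preserves the value of $P_G$. Indeed, at most one edge of the path can belong to $F$. The two ends may coincide.

**(F3)** If $e$ is not a loop, then $P_G=r_eP_{G-e}+P_{G/e}$. For $r\ge0$ we have $P_{G-e}\le P_{G/e}\le P_G$. Hence, for connected loopless $G$ and $r,r'\ge0$,
$$|\ln P_G(r)-\ln P_G(r')|\le\|r-r'\|_1.$$

**(F4)** If all edges fail with the same probability $f$, then $\mathsf{Rel}(K_n)$ is computable in polynomial time from Gilbert's identity [15]
$$\sum_{i=1}^n\binom{n-1}{i-1}f^{i(n-i)}\,\mathsf{Rel}(K_i)=1.$$

**(F5)** The number $c(H)=P_H(1)$ of connected spanning subgraphs of a multigraph $H$ is $\#\mathcal P$-hard to compute under Turing reductions [8]. The same holds for simple graphs. To see this, remove the loops, each of which doubles the count, and replace every edge by a path of length $\ell\ge2$. The resulting simple graph has count $P_H(\ell)$ by (F2), and we interpolate.

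## 3 Certificates for Arbitrary Failure Probabilities

**Theorem 3.1.** *For every fixed rational $\epsilon\in(0,1)$, the decision version of Minimum Fault-Tolerant Certificate is $\mathcal{NP}^{\#\mathcal P}$-complete under polynomial-time many-one reductions. Hardness holds for feasible instances on simple graphs.*

Throughout this section, $N$ is a sufficiently large integer, $t=2^{-N^2}$, and $\tilde O(\cdot)$ hides factors polynomial in $N$. Thus a term $\tilde O(t^{i+1})$ is negligible compared with $t^i$. We fix

$$\tau=t^5,\quad \varrho=\frac{2\tau}{1-\tau}+\frac{1-t}{t},\quad \theta=\frac{\varrho}{1+\varrho},\quad \kappa=\theta^2,\quad \eta=1-\kappa,\quad \Gamma=(1-\tau)^2\,t\,(1+\varrho).$$

Then $t\le\eta\le2t$ and $\Gamma=1-2\tau(1-t)+O(\tau^2)$.

A *switched graph* is a simple connected graph $G_0$ with nominal failure probabilities $f_e$, in which some edges are labelled by literals over Boolean variables $x_1,\dots,x_\nu$. For a truth assignment $x$, the graph $G_0(x)$ gives failure probability $\kappa f_e$ to each edge with a true label, and $f_e$ to each other edge. We call $G_0$ *well-formed* if:

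- $\nu\ge1$ and $|E(G_0)|\ge2$, and both are polynomially bounded in $N$;
- every edge has $f_e\le t^4$, and every bridge has $f_e\le t^8$;
- every edge that is not a bridge forms a two-edge cut with an edge of nominal failure probability at least $t^4/3$.

The first lemma says that an edge budget can simulate the variables with no error at all. Its proof is deferred to Section 3.1.

**Lemma 3.2.** *From a well-formed switched graph $G_0$, one can compute in polynomial time a simple graph $G(V,E)$ with failure probabilities, and polynomially bounded integers $k$ and $B$, such that*

$$\max_{E'\subseteq E,\ |E'|\le B}\mathsf{Rel}(V,E')=\Gamma^k\max_x\mathsf{Rel}(G_0(x))\qquad\text{and}\qquad\mathsf{Rel}(G)\ge\Gamma^k+t^6 .$$

The second lemma turns guessed values of a polynomial into numbers whose mean is 1, whether the guesses are right or wrong. Like the sum-check protocol [16], it moves through the variables one at a time.

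**Lemma 3.3.** *Let $P$ be affine in each of its $D$ variables. Let $p_0,\dots,p_D$ be points such that $p_{j-1}$ and $p_j$ differ at most in coordinate $j$. Let $z_0,\dots,z_D>0$, with $z_0=P(p_0)$. Put $w_j=(D+1-j)/z_j$ for $0\le j\le D$, and put $w_{D+1}=0$ and $p_{D+1}=p_D$. For $1\le j\le D+1$, assume that $a_j=w_{j-1}-w_j$ is positive, and define*

$$q_j=\frac{w_{j-1}p_{j-1}-w_jp_j}{a_j},\qquad y_j=a_jP(q_j).$$

*Then $y_1,\dots,y_{D+1}$ have mean 1, and $y_{D+1}=P(p_D)/z_D$. If $z_j=P(p_j)$ for all $j$, then all $y_j$ equal 1.*

*Proof.* The points $p_{j-1},p_j,q_j$ lie on a line parallel to an axis, and $P$ is affine on that line. Hence $y_j=w_{j-1}P(p_{j-1})-w_jP(p_j)$. The sum telescopes to $w_0P(p_0)=D+1$. The other two claims follow by substitution. □

Positive numbers with mean 1 have product at most 1, and the product is close to 1 only if each of them is. By (F1), such a product can be built into the reliability of a single graph.

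*Proof of Theorem 3.1.* Membership was shown in Section 2.1. By (F5), every language in $\mathcal{NP}^{\#\mathcal P}$ is accepted by a nondeterministic machine $\mathcal M$ with an oracle for $c(\cdot)$ on simple graphs. We may assume that $\mathcal M$ halts in polynomial time whatever answers it receives. Fix an input. For some $N$ polynomial in its length, we may also assume that $\mathcal M$ asks exactly $N$ queries, each on exactly $N$ vertices. Here we use dummy queries, and pendant vertices, which do not change $c$. Put

$$D=\binom N2,\qquad P=P_{K_N},\qquad \mu=t^4,\qquad \gamma=\mu^{D+1},\qquad \zeta=\mu^{(D+1)^2},\qquad \xi=\zeta^3 .$$

**Encoding a query.** We use the familiar device of storing coefficients as digits (cf. [17]). For a query $H\subseteq K_N$, let the point $p(H)$ have coordinate $\mu$ on the edges of $H$, and $\mu(1+\gamma)$ elsewhere. Expanding (1) gives

$$P(p(H))=\sum_{i,j=0}^Dc_{ij}\,\mu^{(D+1)i+j},\qquad c_{ij}=\sum_{\substack{|F|=j\\K_N-F\text{ connected}}}\binom{|F\setminus E(H)|}{i}\le4^D<\frac1\mu .$$

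For $i=D-|E(H)|$ we have $\sum_jc_{ij}=c(H)$. Moreover, $P(p(H))$ is an integer multiple of $\zeta/\mu$. So any number within $\zeta$ of $P(p(H))$ can be *decoded* to $c(H)$, by rounding it and reading its digits in base $1/\mu$.

The *chain* of $H$ is the sequence $p_0,\dots,p_D$, where $p_j$ agrees with $p(H)$ in the first $j$ coordinates and equals $\mu$ in the others. The values $P(p_j)$ are non-decreasing multiples of $\zeta$ in $[1,2]$. The first one, $P(p_0)$, is computable by (F4).

**Dials.** Let $\sigma$ be the least integer with $(3/4)^\sigma\le\xi$, so that $\sigma=O(N^6)$. For $g\le t$, a *$g$-dial* is a path whose edges have nominal failure probabilities $f_i=g(3/4)^i$, for $i=0,\dots,\sigma$. Each edge is labelled by a new variable.

Making variable $i$ true lowers the odds of its edge by $\int_{\kappa f_i}^{f_i}(1-u)^{-2}du$. It raises the logarithm of the edge's survival probability by $\int_{\kappa f_i}^{f_i}(1-u)^{-1}du$. Both amounts lie in $[\eta f_i,\frac32\eta f_i]$. So in each of the two sequences, the first term is at least $tg$, each term is at most twice the next, and the last is at most $\xi$. Choosing terms greedily gives:

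**(D)** For each $y\in[0,tg]$, some setting of the dial lowers its total odds by an amount in $[y-\xi,y]$. Likewise, some setting raises the logarithm of its reliability by an amount in $[y-\xi,y]$.

**The counting part.** A *block* is a copy of $K_N$ in which each edge is replaced by a path made of a $t^{11}$-dial and two unlabelled edges. The two unlabelled edges have equal odds, chosen so that the path has total odds $\mu+t^{12}/2$ when its variables are false. Their failure probabilities then lie in $[t^4/3,t^4]$. By (D), the total odds of the path can be set within $\xi$ of any number in $[\mu-t^{12}/2,\ \mu+t^{12}/2]$.

The graph $A$ has one block for each pair $(i,j)$ with $1\le i\le N$ and $1\le j\le D+1$, and one pendant $t^{10}$-dial. All are glued at a vertex $o$. Let $r_{ij}(x)$ be the vector of the total odds of the $D$ paths in block $(i,j)$. Let $W(x)$ be the product of the survival probabilities of all edges of $A(x)$. By (1), (F1) and (F2),

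$$\mathsf{Rel}(A(x))=W(x)\prod_{i,j}P(r_{ij}(x)).\tag{2}$$

Let $T_0$ be this value when all variables are false. It is computable by (F4). A disconnection requires a failed bridge or two failed edges, so $T_0=1-\tilde O(t^8)$. Put $T=T_0(1+t^{11}/2)$.

Setting a $g$-dial lowers the sum of its failure probabilities by at most $8tg$, and so raises $\mathsf{Rel}(A(x))$ by at most $8tg$. Therefore

$$T_0\le\mathsf{Rel}(A(x))\le T_0\bigl(1+\tilde O(t^{11})\bigr).\tag{3}$$

The error term is $\tilde O(t^{12})$ if the variables of the pendant dial are false.

**The tests.** A *witness* consists of the nondeterministic choices of $\mathcal M$, a setting of all dials, and multiples $z_{ij}\in[1,2]$ of $\zeta$, for $1\le i\le N$ and $1\le j\le D$.

Given a witness, simulate $\mathcal M$, answering its $i$-th query $H_i$ by decoding $z_{iD}$. Form $a_{ij}$ and $q_{ij}$ as in Lemma 3.3, from the chain of $H_i$ and the numbers $P(p_0),z_{i1},\dots,z_{iD}$. The witness *passes* if:

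- (a) the simulation accepts;
- (b) $a_{ij}>0$ and $\|r_{ij}(x)-q_{ij}\|_\infty\le\xi$, for all $i,j$;
- (c) $W(x)\le(1+\xi/t)\,T\prod_{i,j}a_{ij}$.

These tests take polynomial time, as they never evaluate $P$ at a non-uniform point. Under (b), the points $q_{ij}$ have positive coordinates, so the numbers $y_{ij}=a_{ij}P(q_{ij})$ are positive. By (2) and (F3),

$$\prod_{i,j}y_{ij}=e^{\pm\tilde O(\xi)}\cdot\frac{\mathsf{Rel}(A(x))\prod_{i,j}a_{ij}}{W(x)}.\tag{4}$$

**The logical part.** By the Cook–Levin construction, there is a 3-CNF formula of polynomial size such that a witness passes if and only if it extends to a satisfying assignment. We replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by two not-all-equal constraints, $\mathrm{NAE}(\ell_1,\ell_2,x')$ and $\mathrm{NAE}(\neg x',\ell_3,\text{false})$, where $x'$ is new. Some value of $x'$ satisfies both exactly when the clause holds. Let $C$ be the number of constraints.

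For each constraint, we glue two triangles to $o$, with nominal failure probability $\mu$ on each edge. One triangle is labelled by the three literals, and the other by their negations. The constants false and true are represented by unlabelled edges with failure probabilities $\mu$ and $\kappa\mu$.

Let $u=1+3\mu/(1-\mu)$. Let $\Delta\ge\eta\mu\ge t^5$ be the difference between the odds of a false edge and those of a true edge. If $j$ of the three literals are true, the two triangles together have reliability

$$(1-\mu)^3(1-\kappa\mu)^3\,(u-j\Delta)\bigl(u-(3-j)\Delta\bigr).$$

The last two factors multiply to $u^2-3u\Delta+j(3-j)\Delta^2$. So the reliability has one and the same value $Y$ whenever the constraint holds. Since $u^2\le2$, it is at most $(1-t^{10})Y$ when the constraint is violated.

Let $G_0$ consist of $A$ and all the triangles. Its only bridges are in the pendant dial. Any two edges of a triangle, or of one path in a block, form a cut. Hence $G_0$ is well-formed. Put $\Theta=TY^C$. We claim that

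$$\mathcal M\text{ accepts}\iff\max_x\mathsf{Rel}(G_0(x))\ge\Theta.\tag{5}$$

**Completeness.** Take an accepting computation with correct oracle answers, and let the $z_{ij}$ be the true values of $P$ along the chains. Then (a) holds.

In the notation of Lemma 3.3, the $z_j$ of each chain are non-decreasing. Thus $a_j\ge1/z_j$ and $w_j/a_j\le D$ for $j\le D$, while $a_{D+1}=1/z_D$. Since
$$q_j=p_{j-1}-\frac{w_j}{a_j}(p_j-p_{j-1}),$$
every coordinate of $q_j$ is within $D\mu\gamma\le t^{12}/2$ of $\mu$. We can therefore set the dials of the blocks so that (b) holds.

Let $R$ be the reliability of $A$ at this stage, with the variables of the pendant dial false. By the sharper form of (3), $0\le\ln(T/R)\le t^{11}/2$. Applying (D) to the pendant dial, with $y=\ln(T/R)+\xi$, gives
$$T\le\mathsf{Rel}(A(x))\le Te^{\xi}.$$
By Lemma 3.3, all $y_{ij}$ equal 1. So (4) yields $W(x)\le e^{\tilde O(\xi)}\,T\prod a_{ij}$, which implies (c).

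The witness passes, so it extends to an assignment $x$ that satisfies all the constraints. For this assignment, $\mathsf{Rel}(G_0(x))=\mathsf{Rel}(A(x))\,Y^C\ge\Theta$.

**Soundness.** Suppose that $\mathsf{Rel}(G_0(x))\ge\Theta$. If $x$ violated a constraint, (3) would give
$$\mathsf{Rel}(G_0(x))\le T_0\bigl(1+\tilde O(t^{11})\bigr)(1-t^{10})\,Y^C<\Theta .$$
So all constraints hold. Consequently, the witness in $x$ passes, and $\mathsf{Rel}(A(x))\ge T$.

Now (c) and (4) give $\prod y_{ij}\ge e^{-2\xi/t}$. By Lemma 3.3, the $y_{ij}$ have mean 1. Since $\ln y\le2(\sqrt y-1)$,

$$\sum_{i,j}\bigl(\sqrt{y_{ij}}-1\bigr)^2\le\sum_{i,j}\bigl(y_{ij}-1-\ln y_{ij}\bigr)\le\frac{2\xi}{t}\le\Bigl(\frac{\zeta}{10}\Bigr)^2 .$$

In particular, $|1/y_{i,D+1}-1|\le\zeta/2$ for each $i$. We have $z_{iD}=P(p(H_i))/y_{i,D+1}$ and $P(p(H_i))\le2$. Hence $z_{iD}$ is within $\zeta$ of $P(p(H_i))$, and it decodes to $c(H_i)$. Every query of the simulation was thus answered correctly, and $\mathcal M$ accepts by (a). This proves (5).

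**The instance.** Apply Lemma 3.2 to $G_0$, obtaining $G$, $k$ and $B$. Attach to $G$ a pendant edge that survives with probability $(1-\epsilon)/(\Gamma^k\Theta)$. This number lies in $(0,1)$, because $\Gamma^k\Theta\to1$ as $N$ grows. The instance is feasible, because $\Theta\le1+t^{11}$ and $\mathsf{Rel}(G)\ge\Gamma^k+t^6$.

Every feasible solution contains the pendant edge. By Lemma 3.2 and (5), there is one with at most $B+1$ edges if and only if $\mathcal M$ accepts. All graphs and all numbers in the construction are computable in polynomial time. □

### 3.1 The Proof of Lemma 3.2

We represent each variable by an even cycle with two perfect matchings, as in the classical reduction to 3-Dimensional Matching [18]. The cycle follows a walk through $G_0$, so that a matching adds parallel routes to exactly the right edges.

*Proof.* For each variable $x_i$, take a closed walk that traverses every edge of $G_0$ exactly twice. Colour its steps as follows:

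- both traversals of an edge labelled $x_i$ get colour 1;
- both traversals of an edge labelled $\neg x_i$ get colour 0;
- every other edge gets one traversal of each colour.

Between two cyclically consecutive steps of the same colour, insert a step of the other colour that stays at the current vertex. The colours now alternate.

For each position on the walk, create a new vertex, called a *port*. Join it to the vertex at that position by a *stem*, which fails with probability $\tau$. Join consecutive ports by a *link*, which fails with probability $1-t$ and has the colour of the corresponding step. The links form $\nu$ disjoint even cycles, each of length at least 4. Let $2k$ be the total number of ports.

Give an edge $e$ of $G_0$ failure probability $f_e/\theta^{\nu-1}$ if it is labelled, and $f_e/\theta^{\nu}$ otherwise. These numbers lie in $[f_e,2f_e]$. This defines a simple graph $G$. Put $B=|E(G_0)|+3k$.

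For a truth assignment $x$, let $G_x$ consist of the edges of $G_0$, all stems, and the links of colour $x_i$ in the $i$-th cycle. It has $B$ edges. Its links form a perfect matching of the ports, and every perfect matching by links arises in this way.

**The reliability of $G_x$.** Each chosen link forms with its two stems a path of total odds $\varrho$. By (1) and (F2), we can replace this path by an edge that fails with probability $\theta$, taking out a factor $\Gamma$. Stationary steps become loops, which we discard.

An unlabelled edge of $G_0$ acquires $\nu$ parallel edges. A labelled edge acquires $\nu-1$ if its label is false, and $\nu+1$ if it is true. Failure probabilities of parallel edges multiply, so

$$\mathsf{Rel}(G_x)=\Gamma^k\,\mathsf{Rel}(G_0(x)).$$

**Other subgraphs are worse.** First consider a subgraph that contains $E(G_0)$, all stems, and a set $X$ of links. Let $d_X(a)$ be the number of links of $X$ at port $a$.

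The edges of $G_0$ fail to connect $V(G_0)$ with probability $\tilde O(t^8)$, since this requires a failed bridge or two failed edges. Two or more stems fail with probability $\tilde O(t^{10})$. Outside these events, the subgraph is disconnected exactly when one stem fails together with all the links at its port. Its failure probability is therefore

$$\tau\sum_a(1-t)^{d_X(a)}\pm\tilde O(t^8).\tag{6}$$

For each $G_x$, this equals $2k\tau(1-t)\pm\tilde O(t^8)$, which is $\tilde O(t^5)$.

Suppose that $|X|\le k$ and $X$ is not a perfect matching. Then $\sum_a(d_X(a)-1)\le0$, and some port has $d_X(a)=0$. For integers $d\ge0$ we have
$$(1-t)^d\ge(1-t)\bigl(1-t(d-1)\bigr),$$
with slack $t^2$ at $d=0$. So (6) is at least $2k\tau(1-t)+t^7-\tilde O(t^8)$, which is worse than every $G_x$.

Next, if a subgraph omits a stem, the corresponding port is isolated with probability at least $(1-t)^2$.

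Finally, suppose that a subgraph omits an edge of $G_0$. Since $G_0$ is well-formed, its remaining edges fail to connect $V(G_0)$ with probability at least $t^4/3$. Independently, all links fail with probability at least $1/2$, and then no route passes through a port. So the failure probability is at least $t^4/6$.

The last two cases are also worse than every $G_x$, which proves the first claim. For the second, apply (6) to all of $G$, where $d_X(a)=2$ for every port. Since $\Gamma^k=1-2k\tau(1-t)\pm\tilde O(t^{10})$,
$$\mathsf{Rel}(G)-\Gamma^k\ge2k\tau t(1-t)-\tilde O(t^8)\ge t^6 .$$
□

## 4 Certificates for Identical Failure Probabilities

On a simple graph, the set of all edges is an $n/2$-approximation, since every feasible solution has at least $n-1$ edges. We show that the exponent cannot be improved. The idea is that an approximation algorithm would certify upper bounds on reliabilities. By a standard counting argument, upper bounds on numbers whose sum is known certify their exact values.

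**Theorem 4.1.** *Unless $\mathcal{NP}=\mathcal{NP}^{\#\mathcal P}$, Minimum Fault-Tolerant Certificate has no polynomial-time $n^{1-\delta}$-approximation algorithm for any constant $\delta\in(0,1)$. This holds for feasible instances on simple graphs, with all $f_e=1/2$ and with $\epsilon\le1/n$ given in the input.*

*Proof.* Suppose that such an algorithm exists. Let $H$ be a connected simple graph on $N$ vertices, where $N$ is large without loss of generality, and let $D=\binom N2$. We give a nondeterministic polynomial-time procedure that accepts on some path, and outputs $c(H)$ on every accepting path. By (F5), this implies $\mathcal{NP}=\mathcal{NP}^{\#\mathcal P}$.

All edges below fail with probability $1/2$. For $d\ge8$, a union bound over cuts gives

$$1-\mathsf{Rel}(K_d)\le\sum_{1\le i\le d/2}\binom di2^{-i(d-i)}\le2d\,2^{-d/2}.\tag{7}$$

**Strengthening the edges.** Let $w=4N^2$, and let $J$ be $K_w$ with one edge $uv$ removed. Put $\alpha=\mathsf{Rel}(J)$. Let $\beta$ be the probability that $J$ falls into exactly two components, one containing $u$ and the other $v$. Both are computable by (F4), since

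$$\beta=\sum_{i=1}^{w-1}\binom{w-2}{i-1}2^{1-i(w-i)}\,\mathsf{Rel}(K_i)\,\mathsf{Rel}(K_{w-i}),\qquad\alpha=\mathsf{Rel}(K_w)-\frac\beta2 .$$

By (7), $1-\alpha\le2(1-\mathsf{Rel}(K_w))\le2^{-N^2-1}$. Hence $r=\beta/\alpha$ satisfies $0<r\le2^{-N^2}$.

Let $M$ be a connected loopless multigraph with at most $D$ edges. Obtain $M^*$ by replacing each edge with a copy of $J$, attached at $u$ and $v$. Then $M^*$ is simple, it has at most $s=4N^6$ edges, and

$$\mathsf{Rel}(M^*)=\alpha^{|E(M)|}P_M(r).\tag{8}$$

**Certifying an upper bound.** Let $y\in(0,1]$ be a multiple of $2^{-s}$, and let $h=s^{\lceil2/\delta\rceil}$. Glue $M^*$ and $K_h$ at a vertex, obtaining a graph $G$ with $n\le2h$ vertices. Put $1-\epsilon=y\cdot\mathsf{Rel}(K_h)$.

Reject $y$ if $\epsilon>1/n$. Otherwise, run the algorithm up to its time bound, and accept $y$ if it returns at least $\binom h2$ edges.

*If $y=\mathsf{Rel}(M^*)$, then $y$ is accepted.* By (7) and (8), $\epsilon\le D2^{-N^2}+2h2^{-h/2}\le1/n$. Moreover, $\mathsf{Rel}(G)=1-\epsilon$. Every edge of $G$ lies in a spanning tree, so removing it strictly lowers the reliability. The algorithm must therefore return all of $G$.

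*If $y<\mathsf{Rel}(M^*)$, then $y$ is rejected.* We may assume $\epsilon\le1/n$. Both numbers are multiples of $2^{-s}$, so $y\le(1-2^{-s})\mathsf{Rel}(M^*)$. Choose $4s$ vertices of $K_h$, and keep only those edges of $K_h$ that meet them. By (7), this subgraph of $K_h$ fails with probability at most
$$8s\,2^{-2s}+h\,2^{-4s}\le2^{-s}.$$
Together with $M^*$, it is a feasible solution with at most $5sh$ edges. The algorithm thus returns at most $(2h)^{1-\delta}\cdot5sh\le10h^2/s<\binom h2$ edges.

So every accepted $y$ is an upper bound on $\mathsf{Rel}(M^*)$, and the true value is accepted. By (8), we can certify upper bounds on $P_M(r)$ in the same sense.

**Certifying the exact value.** Let $e_1,\dots,e_\ell$ be the edges of $K_N$ outside $H$. Put $H_0=K_N$ and $H_j=H_{j-1}-e_j$. By (F3),

$$P_{K_N}(r)=r^\ell P_H(r)+\sum_{j=1}^{\ell}r^{j-1}P_{H_{j-1}/e_j}(r).$$

The left side is computable by (F4). All the multigraphs on the right are connected and loopless. We guess and certify an upper bound on each of their values, and we accept only if these bounds satisfy the same identity. The true values pass. Since all coefficients are positive, no other bounds do.

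We now know $P_H(r)$ exactly. The univariate polynomial $P_H$ has non-negative integer coefficients, whose sum is $c(H)\le2^D<1/r$. We recover them one at a time, by taking the integer part, subtracting it, and dividing by $r$. Their sum is the output. □

## 5 Assignments on Restricted Channels

We return to Minimum Fault-Tolerant Congestion [1], with $m$ unit size messages and unit capacity channels. An assignment $\phi$ places each message $j$ on a non-empty set $\phi(j)$ of channels. With probability at least $1-\epsilon$, every message must have a copy on a surviving channel. The objective is the congestion, which is the largest number of messages on one channel. Theorem 5.2 of [1] gives a 4-approximation.

In the *restricted* version, $\phi(j)$ must be a subset of a given list $L_j$. An instance is feasible if the assignment $\phi(j)=L_j$ meets the constraint. That assignment is then an $m$-approximation.

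**Theorem 5.1.** *Unless $\mathcal P=\mathcal P^{\#\mathcal P}$, the restricted version has no polynomial-time $m^{1-\delta}$-approximation algorithm for any constant $\delta\in(0,1)$. This holds for feasible instances in which all channels fail with probability $1/2$ and $\epsilon$ is given in the input.*

*Proof.* Take a monotone CNF formula with $v$ variables and $c$ non-empty clauses. Let $\pi$ be the fraction of truth assignments that satisfy it. Then $\pi$ is a positive multiple of $2^{-v}$, and computing it is $\#\mathcal P$-hard [17]. As in [1], we view the variables as channels and the clauses as messages. The list of a clause consists of its variables.

Let $h$ be the least power of 2 with $h^\delta>4c$. Add $h$ further messages. The list of each consists of $s$ private channels and one new channel shared by all $h$ of them. Then $m\le2h$, so $m^{1-\delta}c<h/2$.

Put $q=2^{-s}$ and $u=hq$. We only use values of $s$ for which $u\le1/2$. If $j$ of the further messages use the shared channel, the best possible probability that all $h$ are delivered is

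$$R_j=\tfrac12(1-q)^h+\tfrac12(1-q)^{h-j}.$$

We have $R_0\ge1-u\ge(1-u)R_h$. Also, $R_h-R_{h/2}\ge\frac12(1-e^{-u/2})\ge u/8$.

Given $0<y\le\pi$, put $1-\epsilon=yR_h$. This instance is feasible, and we run the supposed algorithm on it. There are two outcomes.

1. The congestion returned is at most $h/2$. Then $\pi R_{h/2}\ge yR_h$, so $\pi\ge y(1+u/8)$.
2. The congestion returned exceeds $h/2$. Then the optimum exceeds $c$, so every feasible assignment uses the shared channel. Thus $\pi R_0<yR_h$, and so $y>(1-u)\pi$.

Start with $y=2^{-v}$ and $u=1/2$. After the first outcome, multiply $y$ by $1+u/8$. After the second, halve $u$. The inequality $y\le\pi$ is preserved throughout.

The first value of $u$ is used $O(v)$ times. Each later value is used $O(1)$ times, since it starts with $y>(1-2u)\pi$. When the second outcome occurs with $u\le2^{-v}$, we have $\pi-2^{-v}<y\le\pi$. This determines $\pi$ in polynomial time. □

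## 6 Open Problems

The proof of Theorem 3.1 uses many different failure probabilities, exponentially close to 0 or to 1. We do not know whether the problem remains $\mathcal{NP}^{\#\mathcal P}$-complete when all edges fail with probability $1/2$, or when the graph is planar.

The reduction of Theorem 4.1 is nondeterministic, and it chooses $\epsilon$ with exponential precision. It would be interesting to obtain the same bound assuming only $\mathcal P\ne\mathcal{NP}$, or with both $\epsilon$ and the common failure probability fixed.

Finally, Lemma 3.3 uses only that the polynomial is affine in each variable, which is true of every system of independently failing components. It may therefore help to classify other design problems under random faults.
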